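# A projection algorithm for split feasibility problems with equilibria that are pseudomonotone only on the constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of Yen, Muu and Huyen of finding an equilibrium of a bifunction $f$ on a set $K$ whose image under a linear operator $A$ minimizes a convex function $g$. We impose their generalized monotonicity assumptions only on $C=K\cap A^{-1}(\operatorname{argmin}g)$, a set onto which we cannot project. Under their other assumptions, a projection algorithm converges strongly if its inner runs lengthen fast enough. The required speed depends on the problem through a modulus. Doubling suffices for Hölder moduli, in particular for finite-dimensional semialgebraic data. A family of moduli admits a convergent deterministic method exactly when it has a common asymptotic majorant, and our algorithm is then such a method. For the original iteration, with bounded $K$, a Hölder modulus and nonincreasing steps, we find the sharp stepsize condition for weak convergence. We also show that its claimed strong convergence fails in $\ell^2$.

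## 1 Introduction and the Problem Statement

Let $H_1,H_2$ be real Hilbert spaces, $K\subseteq H_1$ a nonempty closed convex set, and $f:K\times K\to\mathbb R$ a bifunction vanishing on the diagonal. Write $\mathrm{Sol}(EP)$ for the set of $x\in K$ with $f(x,y)\ge0$ for all $y\in K$. Given a bounded linear operator $A:H_1\to H_2$ and a proper lower semicontinuous convex function $g$ on $H_2$, we consider the problem
$$\text{Find } x\in \mathrm{Sol}(EP)\text{ such that } Ax\in\operatorname{argmin}g. \tag{SEO}$$
Let $S$ be its solution set, and put
$$C=\{x\in K: Ax\in\operatorname{argmin}g\},\qquad \Omega=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
Thus $\Omega$ is the set of equilibria of $f$ on the constraint set $C$, and $S\subseteq\Omega$.

Yen, Muu and Huyen [1] combined the subgradient method of Santos and Scheimberg [2] with the proximal step of Moudafi and Thakur [3]. Their Theorem 1 asserts strong convergence when $f$ is pseudomonotone with respect to its solutions and paramonotone, both on all of $K$. Under similar assumptions, Hieu [4] stated a weak convergence theorem for a projection method for split equilibrium problems. Strongly convergent extragradient methods for such problems are given in [5, 6].

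For equilibrium problems alone, pseudomonotonicity has since been relaxed to the existence of a *Minty point*, that is, a point $z\in K$ with $f(x,z)\le0$ for all $x\in K$. See [7, 8] and, for recent algorithms in this line, [9]. This inequality is required on the whole set in which the algorithm moves. To use these methods with $C$ in place of $K$, one would have to solve subproblems over $C$, which is known only through $P_K$, $A$ and the proximal mapping of $g$.

Monotonicity on a constraint set has been used in more special settings. Yamada and Ogura [10] treated paramonotone variational inequalities over fixed point sets in finite dimension and showed that the distance to the solution set tends to zero. Rockafellar [11] elicits monotonicity by penalizing the distance to a subspace. In distributed Nash equilibrium seeking, monotonicity is typically available only on the consensus subspace [12].

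In this paper we assume no monotonicity outside $C$. The iterates need never enter $C$, and $f$ need not have a Minty point on $K$. Our results are the following.

* **Theorem 1.** One Minty point *on $C$* suffices for strong convergence to a point of $\Omega$, under the convexity, boundedness and continuity assumptions of [1] and with sufficiently long inner runs. The limit solves (SEO) if (SEO) is solvable and the monotonicity conditions used in [1] hold on $C$. The run lengths are explicit in the setting of [1] and for Hölder or semialgebraic data.
* **Theorem 2.** Dependence on the problem cannot be avoided. Among classes of problems described by moduli, our algorithm solves every class that any deterministic method solves.
* **Theorem 3.** For bounded $K$ and a Hölder modulus with exponent $\gamma$, the iteration of [1] converges weakly under the assumptions on $C$ alone, provided its steps also satisfy $\sum\beta_k^{2/(2-\gamma)}<\infty$. This condition is sharp for nonincreasing steps.

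Example 1 shows that the iteration of [1] must be changed to obtain strong convergence in infinite dimension.

Section 2 collects the tools. Section 3 contains the algorithm, the three theorems and an application to the electricity model of [1].

## 2 Preliminaries

Fix $\lambda>0$ and let $\operatorname{prox}(u)=\operatorname{argmin}_v\{g(v)+\frac1\lambda\|v-u\|^2\}$. We use the following facts [13].

* The fixed points of $\operatorname{prox}$ are the minimizers of $g$, and $I-\operatorname{prox}$ is firmly nonexpansive.
* If $u_k\rightharpoonup u$ and $(I-\operatorname{prox})u_k\to0$, then $u$ minimizes $g$.
* On $\mathbb R$, every nondecreasing nonexpansive function is the proximal mapping of some proper lower semicontinuous convex $g$.

Assume $C\ne\emptyset$ and set
$$r(x)=\|(I-\operatorname{prox})Ax\|,\qquad G(x)=A^*(I-\operatorname{prox})Ax,\qquad L=\max\{1,\|A\|\}.$$
Then $r$ is $L$-Lipschitz, $C=\{x\in K:r(x)=0\}$, and
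$$\|G(x)\|\le Lr(x),\qquad \langle G(x),x-z\rangle\ge r(x)^2\quad\forall z\in C. \tag{1}$$
In particular, $G(x)=0$ if and only if $r(x)=0$. For $x\in K$ and $\rho\in(0,4)$, the proximal step of [1, 3] is
$$T_\rho(x)=P_K\Big(x-\frac{\rho\, r(x)^2}{2\|G(x)\|^2}\,G(x)\Big),$$
with $T_\rho(x)=x$ when $r(x)=0$.

**Lemma 1** *Let $0<\xi\le\rho\le4-\xi$ and $\kappa=\xi(4-\xi)/(8L^2)$. Let $w\in K$, $\|v\|\le1$, $\beta>0$ and $w^+=T_\rho(P_K(w-\beta v))$. Then, for every $z\in C$,*
$$\|w^+-z\|\le\|w-z\|+\beta, \tag{2}$$
$$\|w^+-z\|^2\le\|w-z\|^2+2\beta\langle v,z-w\rangle+2\beta^2-\kappa\, r(w)^2. \tag{3}$$

*Proof* Put $y=P_K(w-\beta v)$. If $r(y)>0$, then (1) gives, as in [3],
$$\|w^+-z\|^2\le\|y-z\|^2-\frac{\rho(4-\rho)}4\,\frac{r(y)^4}{\|G(y)\|^2}\le\|y-z\|^2-2\kappa\, r(y)^2 .$$
The resulting inequality is trivial if $r(y)=0$. Since $\|y-w\|\le\beta$, we obtain (2), and also $r(w)^2\le2r(y)^2+2L^2\beta^2$. Now (3) follows from $2\kappa L^2\le1$ and
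$$\|y-z\|^2\le\|w-z\|^2+2\beta\langle v,z-w\rangle+\beta^2. \qquad\square$$

**Lemma 2** (see [13] for (i) and (ii), and [14] for (iii))

(i) *If nonnegative sequences satisfy $s_{k+1}\le s_k-t_k+e_k$ and $\sum e_k<\infty$, then $s_k$ converges and $\sum t_k<\infty$.*

(ii) *Let $S\ne\emptyset$. If $\|x_k-z\|$ converges for each $z\in S$, and all weak cluster points of $\{x_k\}$ lie in $S$, then $x_k$ converges weakly to a point of $S$.*

(iii) *A function defined from semialgebraic data by a first-order formula is semialgebraic. A semialgebraic function of $t>0$ that tends to $0$ as $t\downarrow0$ is $O(t^\gamma)$ for some $\gamma>0$.*

## 3 The Algorithm and its Convergence

Let $\partial_2^\epsilon f(x,x)=\{\zeta:\langle\zeta,y-x\rangle\le f(x,y)+\epsilon\ \ \forall y\in K\}$.

**Assumptions**

(B1) For $x\in K$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous.

(B2) An oracle supplies elements of $\partial_2^\epsilon f(x,x)$ for $x\in K$ and $0<\epsilon\le1$. Its answers are bounded when $x$ ranges over a bounded set. We allow $\epsilon=0$ when the answers are exact.

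(B3) There is $z\in C$ such that $f(x,z)\le0$ for all $x\in C$.

(B4) For $y\in K$, $f(\cdot,y)$ is weakly upper semicontinuous.

To identify $\Omega$ with $S$ we use a stronger form of (B3).

(B3′) $S\neq\emptyset$, and $f(x,z)\le0$ for all $x\in C$ and $z\in S$, with equality only if $x\in S$.

Assumptions (B1), (B2) and (B4) follow from those of [1]. Assumption (B3′) is the restriction to $C$ of the monotonicity assumption of [1], in the form used in Claim 3 of that paper and stated in [4]. See also Remark 2.

For a point $z$ as in (B3), we measure the failure of the Minty inequality near $C$ by
$$\omega(R,t)=\sup\{f(x,z):x\in K,\ \|x-z\|\le R,\ r(x)\le t\}.$$
This function is nonnegative and nondecreasing in both variables.

### 3.1 Algorithm

**Algorithm 3.1** Choose $\rho\in(0,4)$, positive integers $N_n$, and numbers $\eta_n>0$, $\epsilon_n\in[0,1]$ such that
$$\eta_n\to0,\qquad \epsilon_n+1/N_n=o(\eta_n). \tag{4}$$
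Let $R_1,R_2,\dots$ be the sequence $1,1,2,1,2,3,\dots$, in which every positive integer occurs infinitely often.

*Step 0.* Choose $x_0\in K$. Set $x_1=x_0$, $D_1=H_1$ and $m=1$.

*Step $n$.* Put $w_0^n=P_K(x_n)$. For $j=0,\dots,N_n-1$, obtain $\zeta_j^n\in\partial_2^{\epsilon_n}f(w_j^n,w_j^n)$ from the oracle and compute
$$v_j^n=\frac{\zeta_j^n}{\max\{1,\|\zeta_j^n\|\}},\qquad w_{j+1}^n=T_\rho\big(P_K(w_j^n-v_j^n/N_n)\big).$$
Among $w_0^n,\dots,w_{N_n}^n$, let $\hat w_n$ be a point farthest from $x_n$. Set
$$E_n=\{x\in D_n:\|\hat w_n-x\|^2\le\|x_n-x\|^2+\eta_n\}.$$

* If $E_n$ meets the closed ball $B(x_0,R_m)$, put $D_{n+1}=E_n$ and $x_{n+1}=P_{E_n}(x_0)$.
* Otherwise *restart*: put $D_{n+1}=H_1$ and $x_{n+1}=x_0$, and increase $m$ by one.

**Remark 1** An inner step costs the same as an iteration of [1], and $\|A\|$ is not needed. The set $E_n$ is defined by at most $n$ affine inequalities. For $N_n=2^n$, at most $\log_2k$ inequalities are stored after $k$ inner steps. The outer step adapts the shrinking projection method [15], whose use without monotonicity is known from [7, 8]. The restarts resemble the truncations of stochastic approximation [16]. Here they also discard early inequalities that exclude $z$.

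**Theorem 1** *Assume (B1)–(B3), and let $f(\cdot,y)$ be upper semicontinuous in norm for every $y\in K$. Suppose that*
$$\omega\big(R,R/\sqrt{N_n}\big)=o(\eta_n)\qquad\text{for every }R>0. \tag{5}$$
*Then Algorithm 3.1 restarts finitely often, $x_n$ converges strongly to a point $\bar x\in\Omega$, and $\max_j\|w_j^n-\bar x\|\to0$. Under (B3′), $\bar x$ solves (SEO).*

*Condition (5) holds in each of the following cases.*

(a) *(B4) holds and $N_n\ge\bar N_n$ for all large $n$, where $\{\bar N_n\}$ is a sequence depending only on the problem and on $\{\eta_n\}$.*

(b) *$f(x,z)\le0$ for all $x\in K$, as in [1].*

(c) *$N_n=2^n$, $\eta_n=1/n$, and for each $R$ there is $\gamma>0$ with $\omega(R,t)=O(t^\gamma)$ as $t\downarrow0$.*

*The bound in (c) holds if the spaces are finite-dimensional and $K,f,g$ are semialgebraic. It also holds if, on each bounded subset of $K$, $f(\cdot,z)$ is Hölder continuous and $\operatorname{dist}(x,C)\le c\,r(x)^\theta$ for some $c,\theta>0$.*

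The proof uses two lemmas.

**Lemma 3** *Under (B3) and (B4), $\omega(R,t)\to0$ as $t\downarrow0$, for each $R$.*

*Proof* Otherwise there are $e>0$ and a bounded sequence $y_i\in K$ with $r(y_i)\to0$ and $f(y_i,z)\ge e$. A weak cluster point $y$ lies in $C$, and $f(y,z)\ge e$ by (B4). This contradicts (B3). $\square$

**Lemma 4** *Under the hypotheses of Theorem 1, for each $R>0$ there is $n_R$ such that, if $n\ge n_R$ and $\|x_n-x_0\|\le R$, then*
$$\|\hat w_n-z\|^2\le\|x_n-z\|^2+\eta_n .$$

*Proof* Drop the superscript $n$ and put
$$\beta=1/N_n,\qquad R'=R+\|x_0-z\|+1,\qquad R''=\max\{R',\sqrt{2R'/\kappa}\},$$
where $\kappa$ is given by Lemma 1 with $\xi=\min\{\rho,4-\rho\}$. Let $\omega_n=\omega(R'',R''\sqrt\beta)$. By (2), $\|w_j-z\|\le R'$ for all $j$. We claim that
$$2\beta\langle v_j,z-w_j\rangle-\kappa\, r(w_j)^2\le2\beta(\omega_n+\epsilon_n).$$
If $\kappa r(w_j)^2\ge2\beta R'$, the left side is nonpositive. Otherwise $r(w_j)\le R''\sqrt\beta$, so
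$$\langle\zeta_j,z-w_j\rangle\le f(w_j,z)+\epsilon_n\le\omega_n+\epsilon_n .$$
As the last bound is nonnegative, it also holds with $v_j$ in place of $\zeta_j$. This proves the claim.

Summing (3) over at most $N_n$ steps and using $\|w_0-z\|\le\|x_n-z\|$, we get
$$\|w_j-z\|^2\le\|x_n-z\|^2+2(\omega_n+\epsilon_n+1/N_n).$$
The last term is $o(\eta_n)$ by (4) and (5). $\square$

*Proof of Theorem 1.*

**Claim 1:** *There are finitely many restarts.*

Suppose not, and fix an integer $R\ge\max\{1,\|z-x_0\|\}$. Some restart after step $n_R$ sets the radius to $R$. At the next step, $z\in D_n$ and $\|x_n-x_0\|\le R$. Whenever these two properties hold, Lemma 4 gives $z\in E_n\cap B(x_0,R)$. Then no restart occurs, and both properties hold at step $n+1$. Hence there is no further restart, a contradiction.

**Claim 2:** *$x_n\to\bar x$ for some $\bar x\in K$, and $\max_j\|w_j^n-\bar x\|\to0$.*

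After the last restart, the sets $D_n$ decrease and $x_n=P_{D_n}(x_0)$ stays in a fixed ball. For $l\ge n$ we have $x_l\in D_n$, so
$$\|x_l-x_n\|^2\le\|x_l-x_0\|^2-\|x_n-x_0\|^2 .$$
Thus $\|x_n-x_0\|$ is nondecreasing and bounded, and $\{x_n\}$ is a Cauchy sequence. Its limit $\bar x$ lies in $D_{n+1}=E_n$ for all large $n$. Therefore
$$\|\hat w_n-\bar x\|^2\le\|x_n-\bar x\|^2+\eta_n\to0 .$$
It follows that $\max_j\|w_j^n-x_n\|=\|\hat w_n-x_n\|\to0$. Since $\hat w_n\in K$, also $\bar x\in K$.

**Claim 3:** *$\bar x\in\Omega$.*

Fix $y\in C$. Summing (3), with $y$ in place of $z$, over the $n$th run gives
$$\frac2{N_n}\sum_{j<N_n}\langle v_j^n,w_j^n-y\rangle+\kappa\sum_{j<N_n}r(w_j^n)^2\le\|w_0^n-y\|^2-\|w_{N_n}^n-y\|^2+\frac2{N_n}. \tag{6}$$
By Claim 2, the right side tends to $0$ and the first term on the left is bounded. If $r(\bar x)>0$, the second term would tend to infinity, because $N_n\to\infty$. Hence $\bar x\in C$.

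Suppose that $f(\bar x,y)=-3e<0$. For large $n$, upper semicontinuity gives $f(w_j^n,y)\le-2e$ for all $j$, and also $\epsilon_n\le e$. Then $\langle\zeta_j^n,w_j^n-y\rangle\ge e$. By (B2), $\|\zeta_j^n\|\le M$ for some $M\ge1$. So the left side of (6) is at least $2e/M$, a contradiction.

**Claim 4:** *Under (B3′), $\Omega=S$.*

If $x\in\Omega$ and $z\in S$, then $0\le f(x,z)\le0$. Hence $x\in S$.

**Claim 5:** *Condition (5) holds in cases (a)–(c).*

For (a), use Lemma 3 to choose $\bar N_n\ge n/\eta_n$ with $\omega(n,n/\sqrt{\bar N_n})\le\eta_n/n$. In case (b), $\omega=0$. In case (c), $\omega(R,R2^{-n/2})=O(2^{-\gamma n/2})=o(1/n)$.

For finite-dimensional semialgebraic data, (B4) holds, and $\omega(R,\cdot)$ is finite and semialgebraic. Lemmas 3 and 2(iii) then give the bound in (c). Under the Hölder assumptions, this bound follows from $f(x,z)\le f(x,z)-f(P_Cx,z)$ and $\|P_Cx-z\|\le\|x-z\|$. $\square$

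**Remark 2** In [1], paramonotonicity is stated with the premise $f(x,z)=f(z,x)=0$. This yields the one-sided form used there and in (B3′) when $f$ is pseudomonotone.

The literal hypotheses of [1] are covered as well. Suppose $z\in S$ and $f(\cdot,z)\le0$ on $K$. Apply Theorem 1(b), with no split constraint, to
$$\tilde f(x,y)=f(x,y)+\langle G(x),y-x\rangle .$$
By (1), $\tilde f(x,z)\le-r(x)^2$ on $K$. The limit satisfies $\tilde f(\bar x,\cdot)\ge0$ on $K$. Hence $r(\bar x)=0$ and $G(\bar x)=0$, so $\bar x\in S$.

### 3.2 Optimality of the Parameter Rule

In Theorem 1(a), the run lengths depend on the problem. We now show that no method can avoid such a dependence.

A *modulus* is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ with $\psi(0+)=0$. A family $\mathcal M$ of moduli is *dominated* if there is a modulus $\Psi$ such that $\psi(t)=O(\Psi(t))$ as $t\downarrow0$, for each $\psi\in\mathcal M$. Every countable family $\{\psi_i\}$ is dominated by $\sum_i2^{-i}\min\{1,\psi_i\}$. The family of all moduli is not dominated, since $\sqrt\Psi\ne O(\Psi)$.

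Let $\mathcal P(\mathcal M)$ be the class of problems satisfying (B1), (B2), (B3′) and (B4) for which there are $z\in S$ and $\psi\in\mathcal M$ with $\omega(R,t)=O(\psi(t))$ for every $R$.

A *deterministic method* knows $K$, $A$ and $\lambda$. It makes an adaptive sequence of calls to the subgradient oracle and to $\operatorname{prox}$, and outputs a point after each call. Its computations are otherwise unrestricted.

**Theorem 2** *For a nonempty family $\mathcal M$ of moduli, the following are equivalent.*

(i) *$\mathcal M$ is dominated.*

(ii) *For one choice of parameters, Algorithm 3.1 converges strongly to a solution of every problem in $\mathcal P(\mathcal M)$.*

(iii) *Some deterministic method converges to a solution of every problem in $\mathcal P(\mathcal M)$ with $K=[-1,1]^2\subset\mathbb R^2$, $H_2=\mathbb R$ and $A(x_1,x_2)=x_2$.*

*In particular, no deterministic method converges to a solution for all problems satisfying (B1), (B2), (B3′) and (B4).*

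*Proof* For (i)⇒(ii), take $\eta_n=1/n$, $\epsilon_n=n^{-2}$, and $N_n\ge n^2$ with $\Psi(N_n^{-1/4})\le n^{-2}$. Then (4) and (5) hold. The implication (ii)⇒(iii) is clear. It remains to prove (i) for a fixed method as in (iii).

**Claim 1:** *Each convergent real sequence $(a_k)_{k\ge0}$ determines a problem on which the first coordinate $o_k$ of the $k$th output depends only on $a_0,\dots,a_k$.*

Consider intervals $I_k=(c_k-8^{-k},c_k+8^{-k})$ with $c_0=0$ and $c_k=c_{k-1}\pm\frac14\,8^{-(k-1)}$. The two choices for $I_k$ are disjoint, and their closures lie in $I_{k-1}$. Let $c$ be the common point of the chosen intervals, and put $t_k=8^{-k}/2$.

Define $q(u)=u/2$ outside $I_0$, $q(c_k\pm8^{-k})=\pm t_k$ and $q(c)=0$, and let $q$ be affine on each component of $I_{k-1}\setminus I_k$. Then $q$ is continuous, with slopes $1/2$, $7/10$ and $7/18$. Hence $I-q$ is the proximal mapping of some $g$. For this $g$,
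$$r(x)=|q(x_2)|,\qquad C=[-1,1]\times\{c\}.$$

Define $\Phi(t_k)=a_k$ and $\Phi(0)=\lim a_k$. Let $\Phi$ be affine on each $[t_{k+1},t_k]$ and constant on $[t_0,\infty)$. Set
$$f(x,y)=\Phi(r(x))\,(y_1-x_1),$$
and let the oracle return $(\Phi(r(x)),0)$. Assumptions (B1), (B2) and (B4) hold.

The answer to the $k$th call depends on the query through one real number, either $x_2$ or the argument of $\operatorname{prox}$. Choose $I_k$ to be the leftmost of the two candidates that does not contain this number. Outside $I_k$, the function $q$ is determined by $I_0,\dots,I_k$, and $|q|\ge t_k$. So the answer is determined by these intervals and by $a_0,\dots,a_k$. The claim follows by induction.

**Claim 2:** *This problem belongs to $\mathcal P(\mathcal M)$ in each of two cases:*

* *$a_k=a\ne0$ for all large $k$, and then $o_k\to-\operatorname{sgn}a$;*
* *$|a_k|\le\psi(t_{k+1})$ for all $k$ and some $\psi\in\mathcal M$.*

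In the first case, $S=\{(-\operatorname{sgn}a,c)\}$, (B3′) holds, and $\omega(R,t)=0$ for small $t$. In the second, $\Phi(0)=0$, so $S=C$ and (B3′) holds. Moreover, $|\Phi(t)|\le\psi(t_{k+1})\le\psi(t)$ on $[t_{k+1},t_k]$. Hence $\omega(R,t)\le2\psi(t)$.

**Claim 3:** *$\mathcal M$ is dominated.*

Let $\sigma$ be a finite string of rationals, $s\in\{-1,1\}$, and $l$ a positive integer. Continue $\sigma$ by the constant $s/l$. By Claim 2, there is an index $k(\sigma,s,l)\ge1$ beyond $\sigma$ at which $s\,o_k<-1/2$. Put
$$\mathcal M_{\sigma,s}=\{\psi\in\mathcal M:\ \psi(t_{k(\sigma,s,l)+1})<1/l\ \text{ for all } l\}.$$
If this family is nonempty, its pointwise supremum, truncated at $1$, is a modulus. There are countably many such families, so their union is dominated.

Suppose that some $\psi\in\mathcal M$ lies outside this union. Given $\sigma$ and $s$, we can then choose $l$ with $1/l\le\psi(t_{k(\sigma,s,l)+1})$ and extend $\sigma$ by the value $s/l$ up to the index $k(\sigma,s,l)$. Start from the empty string and repeat this with alternating signs $s$.

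The resulting sequence satisfies $|a_k|\le\psi(t_{k+1})$ for all $k$, so its problem lies in $\mathcal P(\mathcal M)$. By Claim 1, both $o_k<-1/2$ and $o_k>1/2$ occur infinitely often. This contradicts (iii). $\square$

### 3.3 The Original Iteration

With the normalization $\delta_k=1$, the iteration of [1] reads
$$x_{k+1}=a_kx_k+(1-a_k)\,T_{\rho_k}\big(P_K(x_k-\alpha_k\zeta_k)\big),\qquad \alpha_k=\frac{\beta_k}{\max\{1,\|\zeta_k\|\}}, \tag{7}$$
where $\zeta_k\in\partial_2^{\epsilon_k}f(x_k,x_k)$. We assume $\beta_k>0$, $\epsilon_k\in[0,1]$, $\xi>0$ and
$$0\le a_k\le b<1,\quad \xi\le\rho_k\le4-\xi,\quad \sum\beta_k=\infty,\quad \sum\beta_k^2<\infty,\quad \sum\beta_k\epsilon_k<\infty. \tag{8}$$

The derivation of formula (24) in [1] treats the inner product of a weakly null sequence and a bounded sequence as tending to zero. The next example shows that the conclusion drawn there is false. Its orbit passes from one basis vector to the next, as in Hundal's example [17].

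**Example 1** Let $K=H_1=\ell^2$ and $g=0$. For each $n\ge1$, divide the quarter circle from $e_n$ to $e_{n+1}$ into $n^2$ equal arcs. List the endpoints in order, without repetition, as $x_1,x_2,\dots$. Put
$$\zeta_k=\frac{x_k-x_{k+1}}{\|x_k-x_{k+1}\|},\qquad \beta_k=2\|x_k-x_{k+1}\|.$$
On the $n$th quarter circle, $2\sqrt2/n^2\le\beta_k\le\pi/n^2$. Hence $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. Define $f(x,y)=\|y\|-\|x\|$ for $x\notin\{x_k\}$, and
$$f(x_k,y)=\max\{\|y\|-1,\ \langle\zeta_k,y-x_k\rangle\}.$$

Each $f(x,\cdot)$ is convex and $1$-Lipschitz and vanishes at $x$. Since $\langle\zeta_k,x_k\rangle>0$, we have $f(x,0)<0$ for all $x\ne0$. So $S=\{0\}$, and the monotonicity assumption of [1] holds.

The set $\{x:f(x,y)\ge t\}$ is the union of $\{x:\|x\|\le\|y\|-t\}$ and $\{x_k:\langle\zeta_k,y-x_k\rangle\ge t\}$. If the second set is nonempty, the first contains $0$. As $x_k\rightharpoonup0$, the union is weakly closed. Thus all assumptions of [1] hold.

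With $a_k=1/2$ and $\epsilon_k=0$, the sequence $\{x_k\}$ satisfies (7). It does not converge strongly, because $\|x_k\|=1$.

Weak convergence does survive, even with monotonicity on $C$ only. The condition in the next theorem is similar in spirit to the summability conditions for penalty schemes in [18].

**Theorem 3** *Let $0<\gamma\le1$. Consider problems with bounded $K$ that satisfy (B1), (B2), (B3′), (B4) and*
$$f(x,z)\le c_z\,r(x)^\gamma\qquad\forall x\in K,\ z\in S, \tag{9}$$
*for some constants $c_z\ge0$.*

(a) *If (8) holds and $\sum\beta_k^{2/(2-\gamma)}<\infty$, then (7) converges weakly to a solution of (SEO).*

(b) *Let $\{\beta_k\}$ be nonincreasing, with $\sum\beta_k^2<\infty$ and $\sum\beta_k^{2/(2-\gamma)}=\infty$. Then there is such a problem in $\mathbb R^4$ on which (7), with $a_k=1/2$, $\rho_k=2$ and $\epsilon_k=0$, does not converge.*

For $\gamma=1$, part (a) requires nothing beyond (8).

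*Proof of (a).* Fix $z\in S$ and put $b_k=\max\{0,-f(x_k,z)\}$. By (9),
$$2\alpha_k\langle\zeta_k,z-x_k\rangle\le2c_z\beta_kr(x_k)^\gamma-2\alpha_kb_k+2\beta_k\epsilon_k .$$
Young's inequality gives $2c_z\beta r^\gamma\le\frac\kappa2r^2+c'\beta^{2/(2-\gamma)}$ for a constant $c'$. By (3) and convexity of the squared norm,
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-(1-b)\big(2\alpha_kb_k+\tfrac\kappa2r(x_k)^2\big)+e_k,$$
where $e_k\ge0$ and $\sum e_k<\infty$. By Lemma 2(i) and (B2), $\|x_k-z\|$ converges, $r(x_k)\to0$, and $\sum\beta_kb_k<\infty$. In particular, all weak cluster points lie in $C$.

Let $x_{k_n}\rightharpoonup\bar x$, and put $s_n=\sum_{k\ge k_n}\beta_kb_k$, so that $s_n\to0$. Since $\liminf b_k=0$, there is a first index $l_n\ge k_n$ with $b_{l_n}\le\sqrt{s_n}+1/n$. Then $\sum_{k_n\le k<l_n}\beta_k\le\sqrt{s_n}$. Applying (2) to $\bar x\in C$, we get
$$\|x_{l_n}-\bar x\|\le\|x_{k_n}-\bar x\|+\sqrt{s_n}. \tag{10}$$

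Along a subsequence, $x_{l_n}\rightharpoonup\hat x\in C$. By (B4), $f(\hat x,z)\ge0$, so $\hat x\in S$ by (B3′). Hence $\ell=\lim\|x_k-\hat x\|^2$ exists. Expanding the squares gives
$$\|x_{l_n}-\bar x\|^2\to\ell+\|\hat x-\bar x\|^2,\qquad \|x_{k_n}-\bar x\|^2\to\ell-\|\hat x-\bar x\|^2 .$$
By (10), $\bar x=\hat x\in S$. Lemma 2(ii) completes the proof.

*Proof of (b).* The hypotheses force $\gamma<1$ and $\sum\beta_k=\infty$. Put $p=1/\gamma$ and $m=2p-1>1$. Write $x=(u,d,s)$, with $u\in\mathbb C=\mathbb R^2$. Let
$$K=\{|u|\le1\}\times E,\qquad E=\{(d,s):d\ge0,\ d^p\le s\le1\}.$$
Let $Ax=s$, and let $g$ be the indicator function of $\{0\}$. Then $r(x)=s$ on $K$. For $y=(u',d',s')$ define
$$f(x,y)=\begin{cases}d\,\langle iu,u'\rangle-(d'-d),&d>0,\\ 0,&d=0.\end{cases}$$
The oracle returns the gradient of $f(x,\cdot)$, which is $(d\,iu,-1,0)$ when $d>0$.

Assumptions (B1) and (B2) are clear, and (B4) holds because $d'\ge0$. We have $S=C=\{x\in K:d=s=0\}$, so (B3′) holds. Finally, $f(x,z)\le2d\le2r(x)^\gamma$ for $z\in S$.

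Start (7) at $(1,1,1)$. Note that $\beta_k/2\le\alpha_k\le\beta_k$ and $T_2(u,d,s)=(u,P_E(d,0))$.

**Claim 1:** *$d_k\ge c\beta_k^{1/m}$ for some $c>0$ and all large $k$.*

Let $\pi(t,s)$ be the first coordinate of $P_E(t,s)$. It is nondecreasing in $t$, because $P_E$ is monotone. Let $0<t\le1$ and $0\le s\le1$. If $s\ge t^p$, then $\pi=t$. Otherwise the projection is $(\pi,\pi^p)$, where $0\le\pi\le t$ and $t-\pi=p\pi^{p-1}(\pi^p-s)$. In both cases,
$$\pi(t,s)\ge t-pt^m. \tag{11}$$
Together with monotonicity, this shows that $\pi(t,s)>0$ for all $t>0$. Hence $d_k>0$ for all $k$.

Choose $c>0$ with $2p(2c)^m\le1/4$, and put $h_k=c\beta_k^{1/m}$. For large $k$, the number $t=\min\{d_k,h_k\}+\beta_k/2$ satisfies $t\le2h_k\le1$ and $t\le d_k+\alpha_k$. Also $2pt^m\le\beta_k/4$. Applying monotonicity and (11) to both projections in (7), we find that the resulting $d$-coordinate is at least
$$t-2pt^m\ge\min\{d_k,h_k\}+\beta_k/4 .$$
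Therefore $d_{k+1}\ge\min\{d_k,h_k\}+\beta_k/8$. Since $\sum\beta_k=\infty$, we have $d_k\ge h_k$ for some large $k$. This persists because $h_k$ is nonincreasing.

**Claim 2:** *$u_k$ does not converge.*

Projection onto the disc multiplies $(1-i\alpha_kd_k)u_k$ by a factor $\tau_k\in[(1+\beta_k^2)^{-1/2},1]$. Thus
$$u_{k+1}=\tfrac12\,(1+\tau_k-i\tau_k\alpha_kd_k)\,u_k .$$
It follows that $|u_{k+1}|\ge(1+\beta_k^2)^{-1/2}|u_k|$, so $\inf|u_k|>0$. At step $k$, the argument of $u_k$ decreases by $\arctan\frac{\tau_k\alpha_kd_k}{1+\tau_k}$. These angles tend to zero. By Claim 1 their sum is infinite, since $1+1/m=2/(2-\gamma)$. Hence $u_k$ circles the origin infinitely often while staying away from it. $\square$

**Remark 3** The proof of (a) allows $\gamma$ to depend on $z$. By Lemmas 2(iii) and 3, harmonic steps $\beta_k=c/(k+1)$, as in the experiments of [1], therefore work for all semialgebraic problems with compact $K$ that satisfy (B1), (B2), (B3′) and (B4). No steps $k^{-s}$ with $1/2<s<1$ have this property, because the problem in (b) is semialgebraic for rational $\gamma$.

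In that problem, $f(x,z)=r(x)^\gamma$ for $z=(u,0,0)$ and $x=(u,d,d^p)$. So no fixed penalty of order $r$ or $r^2$ turns a solution into a Minty point on $K$.

### 3.4 A Practical Model

Consider the electricity market of [1], with one generating unit per company and a compact box $K$ of production levels. Let $s=\sum_ix_i$. We allow continuously differentiable convex costs $c_i$ and arbitrary continuously differentiable nonincreasing prices $P_i$. The first-order equilibrium conditions correspond to $f(x,y)=\langle F(x),y-x\rangle$, where
$$F_i(x)=c_i'(x_i)-P_i(s)-P_i'(s)\,x_i .$$
For the affine prices of [1], they characterize Nash equilibria. The vector $Ax$ lists the materials consumed, and $g(Ax)$ is the environmental fee.

Suppose that $C\ne\emptyset$, that $g$ has a unique minimizer, and that $(1,\dots,1)$ lies in the row space of $A$. Then $s$ is constant on $C$. On $C$, each $F_i$ is therefore a nondecreasing function of $x_i$ alone, and $F$ is monotone. Since $C$ is compact, $\Omega\ne\emptyset$, and (B3) holds.

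If $S\neq\emptyset$, then (B3′) holds too. Indeed, let $x\in C$, $z\in S$ and $f(x,z)=0$. Then $\langle F(x)-F(z),x-z\rangle\le0$. Every term of this sum is nonnegative, so $F(x)=F(z)$. Hence $f(x,y)=f(z,y)+f(x,z)\ge0$ for all $y\in K$.

Theorem 1 thus applies to this model, with $N_n=2^n$ and $\eta_n=1/n$ when the data are polynomial.

The assumptions on all of $K$ can fail even for two companies. Take $K=[0,2]^2$ and
$$P_1(s)=92-30s,\quad P_2(s)=92-s,\quad c_1(t)=\tfrac12t^2+t,\quad c_2(t)=\tfrac12t^2+88t .$$
Let $Ax=x_1+x_2$ and $g(u)=(u-2)^2$. Then
$$F(x)=M(x-z),\qquad M=\begin{pmatrix}61&30\\1&3\end{pmatrix},\qquad z=(1,1).$$
Positive scaling of the rows does not change the solutions on a box, and $\operatorname{diag}(1,30)M$ is positive definite. So $z$ is the only equilibrium, and $S=\{z\}$. For $h=(1,-5)$ and small $t>0$, we have $f(z+th,z)=19t^2>0$. Every Minty point of a continuous $F$ is an equilibrium, so there is no Minty point on $K$. The theorems of [1, 7, 8] do not apply on $K$, whereas Theorem 1 and Remark 3 do.

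**Conclusion.** For problem (SEO), generalized monotonicity is needed only on the constraint set $C$, provided the parameters are matched to the modulus $\omega$. Algorithm 3.1 then converges strongly, and it solves every class of moduli that a deterministic method can solve. The original iteration can fail to converge strongly. For bounded $K$ and Hölder moduli it converges weakly under a stepsize condition that is sharp for nonincreasing steps.
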